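\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{Efficient and Globally Robust Inference for\\
Causal Excursion Hazard Ratios under Bounded Hazards}
\author{Claude}
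\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal excursion effects summarize how a repeatedly randomized intervention changes a proximal outcome. For the identity and log links, known randomization probabilities suffice for valid inference, whatever nuisance models are used. We develop such a theory for censored time-to-event outcomes under a proportional hazards model. The baseline hazard may depend arbitrarily on the moderators and on unobserved frailty, and censoring may be dependent, provided the baseline hazard and the hazard after censoring are bounded. For known bounds and a fixed number of decision points, we derive an explicit efficiency bound for uniformly valid tests, and we construct one confidence set that attains it at every law satisfying our regularity conditions. The bound is on the scale $n^{-1/3}$ and is cubic in the local parameter. It rules out globally robust estimating equations with an invertible derivative, and the confidence set uses estimating inequalities instead. Under nondegeneracy conditions we also find the minimax rate for a constant log hazard ratio. With $n$ individuals, $T$ windows dividing a study of fixed length, and event and censoring mechanisms that are $s$-smooth in time only, the rate is $n^{-1/2}+(nT)^{-(s+1)/(2s+3)}$, for continuous moderators of any dimension. For fixed $T$ and analytic dependence on time, it is $n^{-1/2}\log n$.
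\end{abstract}

\section{Introduction}
\label{sec:intro}

In a micro-randomized trial (MRT), each participant is assigned at random to receive or not receive a digital intervention at each of many decision points. The usual target of the analysis is the causal excursion effect (CEE), which contrasts the proximal outcome under treatment and under no treatment, given moderators chosen by the analyst \citep{boruvka2018,qian2021}. Many proximal outcomes are waiting times, such as the time from a notification until an app is opened. They can be censored for reasons related to the outcome, for example when a phone is switched off.

\citet{cheng2026} showed that, for the identity and log links, CEE estimation can be made \emph{globally robust}. Their estimating function has mean zero at every value of the nuisance parameters, so a first-stage fit affects precision but not validity. Under working assumptions on serial dependence, a consistent first stage also gives efficiency. They left survival outcomes and censoring open, and noted that their framework does not apply to the logit link. Estimators for that link rely on correctly specified nuisance models away from the null \citep{yu2025}.

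The hazard ratio poses two difficulties. First, randomization balances the arms only at the decision point. The arm with the higher hazard then loses its high-risk members faster, so later risk sets are not comparable \citep{hernan2010,aalen2015}. Removing this bias by regression requires a model for the baseline hazard, which is what global robustness is meant to avoid. Second, the censoring mechanism is unknown, unlike the treatment mechanism. It is therefore unclear whether the design alone supports any inference on a moderated hazard ratio, and how precise that inference can be.

We answer both questions when the baseline hazard and the hazard after censoring are bounded. For a fixed number of decision points, and at laws satisfying regularity conditions, we find the largest local power of any test that is valid over the whole model (Theorem~\ref{thm:bound}). The local scale is $n^{-1/3}$, and a cubic functional replaces the information matrix. The bound has a closed form in the presence of carryover effects, history-dependent randomization and non-nested moderators. It implies that no globally robust estimating equation has an invertible derivative. There are, however, globally robust estimating \emph{inequalities}. When the two hazard bounds are known, these give a two-stage confidence set that is uniformly valid for any first stage. With an explicit first stage, the set attains the efficiency bound at every such law and in every direction (Theorem~\ref{thm:attain}).

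We also determine minimax rates of estimation (Theorem~\ref{thm:rate}). They depend on smoothness in time, and not on the dimension of the moderators. For a constant effect, and under the conditions of that theorem, a study of fixed length supports root-$n$ estimation exactly when the number of decision points is at least of order $n^{1/(2s+2)}$, where $s\ge 0$ is the smoothness in time. This quantifies how often one must re-randomize to overcome the selection bias of hazard ratios.

The closest earlier work is on mixed proportional hazards models, where short durations are known to carry the identifying information \citep{elbers1982,honore1990,ishwaran1996,horowitz1999}. We also use ideas from \citet{robins1997} and from optimal inference in convex Gaussian models \citep{donoho1994,armstrong2018}. Section~\ref{sec:compare} describes these connections.

Section~\ref{sec:notation} introduces the model. Section~\ref{sec:methods} gives the efficiency bound, the estimators and the confidence set. Section~\ref{sec:theory} gives the general result on estimating inequalities that we use, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

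\section{Notation and Definition}
\label{sec:notation}

\subsection{MRT Data Structure}

We observe $n$ independent and identically distributed individuals at decision points $t\in[T]:=\{1,\dots,T\}$. At decision point $t$ we record a covariate vector $X_t$, which includes an availability indicator $I_t$. A treatment $A_t\in\{0,1\}$ is then assigned, with $A_t=0$ if $I_t=0$. It is followed by a window of length $\Delta$ that ends by the next decision point. The unit of time is chosen so that $T\Delta\le 1$.

Let $R_t\in(0,\Delta]\cup\{\infty\}$ be the time from the decision point to the event, where $\infty$ means no event in the window. Let $C_t\in(0,\Delta]$ be the censoring time. We observe $Y_t=\min(R_t,C_t)$ and $D_t=\ind(R_t\le C_t)$, and we call the case $D_t=0$, $Y_t<\Delta$ \emph{early censoring}. The history is $H_t=(X_1,A_1,Y_1,D_1,\dots,X_t)$, and the randomization probability $p_t=P(A_t=1\mid H_t)$ is a known function of $H_t$. On $\{I_t=1\}$ put
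\[
W_{t1}=\frac{A_t}{p_t},\qquad W_{t0}=\frac{1-A_t}{1-p_t},\qquad N_t(u)=D_t\ind(Y_t\le u).
\]

We write $\PP_n$ for the average over individuals, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The standard normal distribution function is $\Phi$. We fix a level $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Potential Outcome and Causal Excursion Hazard Ratio}

Let $R_t(a)$ and $C_t(a)$ be the potential times when the MRT policy is followed before $t$ and treatment $a$ is given at $t$. Let $S_t$, a subvector of $H_t$, be the moderators. Let $U_t$ be an unobserved pre-treatment variable, the frailty, which may be empty. We assume that, for $u\in(0,\Delta]$,
\begin{equation}
\label{eq:model}
\text{the hazard of $R_t(a)$ at $u$ given $(S_t,U_t,I_t=1)$ is}\quad
\exp(a f_t^\top\beta)\,\lambda_t(u\mid S_t,U_t).
\end{equation}
Here $f_t=f_t(S_t)\in\RR^d$ is known and bounded uniformly in $t$, $\beta$ lies in a compact set $\Theta$, and $\lambda_t$ is unknown. When $U_t$ is empty, \eqref{eq:model} is the CEE model with complementary log-log link for the outcomes $\ind(R_t\le u)$, imposed for all $u$. Like other CEE models, it averages over the part of the history outside $S_t$.

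\begin{assumption}[Causal assumptions]
\label{asu:causal}
For every $t$: (i) $(R_t,C_t)=(R_t(A_t),C_t(A_t))$; (ii) $\tau\le p_t\le 1-\tau$ on $\{I_t=1\}$, for a constant $\tau>0$; (iii) given $H_t$, the treatment $A_t$ is independent of $\{U_t,R_t(0),R_t(1),C_t(0),C_t(1)\}$.
\end{assumption}

\begin{assumption}[Bounded hazards]
\label{asu:bounded}
There are constants $M,L>0$ such that, for every $t$: (i) $\lambda_t\le M$; (ii) given $(H_t,A_t,Y_t)$, $I_t=1$ and $D_t=0$, the hazard of $R_t$ on $(Y_t,\Delta]$ is at most $L$.
\end{assumption}

Let $\cP(\beta)$ be the set of observed-data laws for which unobserved variables exist that satisfy \eqref{eq:model} and Assumptions~\ref{asu:causal} and~\ref{asu:bounded}. Let $\cP^\circ(\beta)\subset\cP(\beta)$ be the submodel in which every $U_t$ is empty. Neither model requires $\lambda_t$ to be continuous in any argument. Neither requires censoring to be independent of the event time, even given the history.

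\section{Robust and Efficient Inference for the Hazard Ratio}
\label{sec:methods}

\subsection{The Efficiency Bound}
\label{sec:bound}

In Sections~\ref{sec:bound} and~\ref{sec:cs}, $T$ and $\Delta$ are fixed. Write $\EE_t(\cdot)=\EE(\cdot\mid S_t,I_t=1)$. We drop the index $t$ when it is clear. Given $(H_t,A_t=a,I_t=1)$, let $q_a(u\mid H_t)$ and $g_a(u\mid H_t)$ be the sub-densities of $Y_t$ for observed events and for early censoring. Put $\bar q_a=\EE_t q_a$ and $\bar g_a=\EE_t g_a$. Let $r_a(u)$ be the hazard of $R_t(a)$ at $u$ given $S_t$, $I_t=1$ and $C_t(a)<u$. The following conditions describe the laws at which we evaluate power. They are not needed for validity.

\begin{definition}[Regular law]
\label{def:regular}
A law $P\in\cP^\circ(\beta^\star)$ is \emph{regular} if $\beta^\star$ is interior to $\Theta$, the matrix $\sum_t\EE(I_tf_tf_t^\top)$ is invertible, and there are $\kappa,K>0$ such that the following hold almost surely.
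\begin{enumerate}
\item[(i)] For all $t$ and $a$, the functions $q_a$ and $g_a$ are bounded by $K$ and $K$-Lipschitz in $u$. Also $q_a\ge\kappa$, $\lambda_t\le M-\kappa$, and $P(Y_t=\Delta,D_t=0\mid H_t,A_t,I_t=1)\ge\kappa$.
\item[(ii)] Either, for all $t$ and $a$, $g_a\ge\kappa$ and $r_a$ is $K$-Lipschitz with values in $[\kappa,L-\kappa]$; or there is no early censoring and $|f_t^\top\beta^\star|\ge\kappa$ for all $t$.
\item[(iii)] For each $t$, either $S_t=H_t$, or $\EE_t\{I_jN_j(u)\}\le Ku$ for all $j<t$ and all $u$.
\end{enumerate}
\end{definition}

Condition (iii) says that a moderator that is coarser than the history does not reveal a very early event in a previous window. Given (i), it holds for baseline moderators. No condition asks for smoothness in $S_t$ or $H_t$.

At a regular law put $\theta=\exp(f_t^\top\beta^\star)$ and $\lambda=\lambda_t(0\mid S_t)$. Define the following functions of $S_t$, with $q_a$, $\bar g_a$ and $r_a$ evaluated at $u=0$:
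\begin{align}
v&=\EE_t\Big\{\frac{q_1}{p_t\theta^2}+\frac{q_0}{1-p_t}\Big\},\label{eq:v}\\
c^+&=(\theta-1)_+\,\lambda(M-\lambda)+\frac{\bar g_1(L-r_1)}{\theta}+\bar g_0r_0,\label{eq:cplus}\\
c^-&=(1-\theta)_+\,\lambda(M-\lambda)+\frac{\bar g_1r_1}{\theta}+\bar g_0(L-r_0).\label{eq:cminus}
\end{align}
For $\delta\in\RR^d$ define
\begin{equation}
\label{eq:J}
J(\delta)=\frac13\sum_{t=1}^T\EE\bigg\{I_t\,\frac{|\lambda f_t^\top\delta|^3}{v\;c^{\,\sign(f_t^\top\delta)}}\bigg\}\in[0,\infty].
\end{equation}
The ratio is zero when its numerator is zero, and infinite when only its denominator is zero. The next theorem is proved in Appendix~\ref{app:bound}.

\begin{theorem}[Efficiency bound]
\label{thm:bound}
Let $P\in\cP^\circ(\beta^\star)$ be regular and let $\beta_n=\beta^\star+n^{-1/3}\delta$. Suppose the tests $\psi_n$ satisfy $\limsup_n\sup_{Q\in\cP(\beta_n)}\EE_Q\psi_n\le\alpha$. Then
\[
\limsup_{n\to\infty}\EE_P\psi_n\le\Phi\big\{J(\delta)^{1/2}-z_\alpha\big\}.
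\]
If all the $S_t$ contain a common baseline covariate that has a continuous distribution under $P$, the conclusion also holds for tests whose level is controlled only over $\cP^\circ(\beta_n)$.
\end{theorem}

\begin{corollary}[No globally robust estimating equation]
\label{cor:none}
Let $m(\beta)$ be an $\RR^d$-valued function of one individual's data, bounded uniformly in $\beta$, with $\EE_Qm(\beta)=0$ for all $\beta\in\Theta$ and $Q\in\cP(\beta)$. If $P$ is regular and $\beta\mapsto\EE_Pm(\beta)$ is differentiable at $\beta^\star$, then its derivative there is singular. The derivative is zero if $P$ has early censoring. Under the baseline covariate condition of Theorem~\ref{thm:bound}, $\cP$ may be replaced by $\cP^\circ$.
\end{corollary}

\begin{remark}[Interpretation]
The function $v$ measures the noise in the comparison of the arms just after randomization. The functions $c^\pm$ measure how fast undetectable bias can build up afterwards. Their first term comes from heterogeneity, since $\lambda(M-\lambda)$ is the largest variance of a hazard in $[0,M]$ with mean $\lambda$. The other two terms come from what may happen to censored individuals. No covariance across decision points appears in \eqref{eq:J}, because one individual rarely has early events in two windows.
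\end{remark}

\begin{remark}[Asymmetry]
\label{rmk:asym}
Suppose $f_t\equiv I_t\equiv1$, $p_t\equiv p$, and there is no early censoring. Let the hazard given the history be the constant $\theta^a\lambda$, with $\theta>1$. Then
\[
J(\delta)=\frac{T\lambda\,\delta^3}{3(\theta-1)(M-\lambda)\{1/(p\theta)+1/(1-p)\}}\quad(\delta>0),
\qquad J(\delta)=\infty\quad(\delta<0).
\]
Heterogeneity attenuates a hazard ratio, so it can hide a stronger effect but not a weaker one. With early censoring, $J$ is finite in every direction.
\end{remark}

\subsection{Estimators Achieving the Minimax Rate}
\label{sec:rate}

We next construct point estimators, one of which serves as the initial estimator in Section~\ref{sec:cs}. Let $P_j$ be the Legendre polynomials. Put $\cK_k(u)=\sum_{j=0}^k(2j+1)P_j(1-2u)$. By orthogonality,
\begin{equation}
\label{eq:kernel}
\int_0^1\cK_k=1,\qquad \int_0^1u^j\cK_k(u)\,du=0\quad(1\le j\le k),\qquad
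\cK_k(0)=\int_0^1\cK_k^2=(k+1)^2.
\end{equation}
For a bandwidth $h\le\Delta$, let $\hat\beta$ minimize over $\Theta$ the Euclidean norm of
\begin{equation}
\label{eq:estimator}
\Psi_n(\beta)=\frac1{Th}\,\PP_n\sum_{t=1}^TI_tf_t\big(W_{t1}e^{-f_t^\top\beta}-W_{t0}\big)N_t(h)\,\cK_k(Y_t/h).
\end{equation}
This estimator has no nuisance model and does not use $M$ or $L$.

We define classes $\cH(s,K)$ of functions on $[0,\Delta]$. For $s=0$, the functions are bounded by $K$. For $0<s<\infty$, their derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $K$, and the last of these is H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $K$. For $s=\infty$, they extend to analytic functions bounded by $K$ on the complex disc $|u|<2$.

Let $\nu_a(u)$ be the sub-density of $R_t(a)$ on $\{C_t(a)<R_t(a)\}$, given $(S_t,I_t=1)$. It describes the events lost to censoring. Let $\cP_s$ consist of the laws in $\bigcup_{\beta\in\Theta}\cP(\beta)$ that satisfy, for given constants $\kappa,K>0$ and all $t$ and $a$,
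\begin{gather*}
q_a\le K,\qquad\lambda_t\ge\kappa,\qquad T^{-1}\textstyle\sum_t\EE(I_tf_tf_t^\top)\succeq\kappa\,\mathrm{Id},\\
\lambda_t(\cdot\mid S_t,U_t)\in\cH(s,K),\qquad \{u\mapsto\nu_a(u)/u\}\in\cH(s,K).
\end{gather*}
For $s=0$, the last condition holds whenever $g_a\le K/L$. Put
\[
\varrho_n=(nT\Delta)^{-1/2}+(nT)^{-(s+1)/(2s+3)}\quad(s<\infty),\qquad
\varrho_n=n^{-1/2}\log n\quad(s=\infty).
\]
The next theorem is proved in Appendix~\ref{app:rate}.

\begin{theorem}[Minimax rate]
\label{thm:rate}
For $s<\infty$, let $T\Delta\le1\le nT\Delta$. For $s=\infty$, fix $T$ and $\Delta$ and let $n$ be large. There are constants $K_1,K_2>0$, which do not depend on $n$ and, for $s<\infty$, do not depend on $T$ or $\Delta$, such that the following hold.
\begin{enumerate}
\item[(i)] Take $k=\lceil s\rceil$ and $h=\Delta\wedge(nT)^{-1/(2s+3)}$ if $s<\infty$. Take $k=\lceil\log_2n\rceil$ and $h=\Delta$ if $s=\infty$. Then $\EE_P|\hat\beta-\beta^\star|^2\le K_1\varrho_n^2$ for every $P\in\cP_s$ with parameter $\beta^\star$.
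\item[(ii)] Suppose $f_t\equiv1$, $\Theta$ is a nondegenerate interval, $\kappa<1\wedge M$ and $K\ge M\max(1,e^{\max\Theta})$. Suppose each $S_t$ contains a real covariate, baseline or time-varying, whose distribution is unrestricted. Then, whatever the randomization probabilities, every estimator has maximum mean squared error at least $K_2\varrho_n^2$ over $\cP_s$. This remains true over the laws in $\cP_s$ with no frailty and no early censoring.
\end{enumerate}
\end{theorem}

\begin{remark}[How often to randomize]
Divide a study of unit length into $T$ windows, so that $\Delta=1/T$. In the setting of part (ii) with $s<\infty$, the minimax rate is $O(n^{-1/2})$ if and only if $n^{1/(2s+2)}=O(T)$. Thus order $n^{1/2}$ decision points are needed when $s=0$, and order $n^{1/4}$ when $s=1$. For fixed $T$, even analyticity in time does not give the root-$n$ rate.
\end{remark}

\subsection{A Confidence Set Achieving the Efficiency Bound}
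\label{sec:cs}

We now take $M$ and $L$ as known. Fix a hypothesized $\beta$, a time $u\in(0,\Delta]$, and a working value $l\in[0,M]$ of the baseline hazard. Write $\theta_\beta=\exp(f_t^\top\beta)$. Under \eqref{eq:model}, the untreated and treated risks by time $u$, given $(S_t,U_t,I_t=1)$, lie on the arc
\[
\phi(x)=1-(1-x)^{\theta_\beta},\qquad 0\le x\le1-e^{-Mu}.
\]
Consider the chord joining the ends of this arc, and its tangent at $x=1-e^{-lu}$. Both are increasing affine functions on $\RR$. Since $\phi$ is concave or convex, one lies below the arc and the other above it. Call them $\underline\phi$ and $\overline\phi$, so that $\underline\phi$ is the chord when $\theta_\beta\ge1$. With $\bar N_t(u)=N_t(u)+L(1-D_t)(u-Y_t)_+$, define
\begin{align*}
m_t^+(u;\beta,l)&=I_t\big[\underline\phi\{W_{t0}N_t(u)\}-W_{t1}\bar N_t(u)\big]/\theta_\beta,\\
m_t^-(u;\beta,l)&=I_t\big[W_{t1}N_t(u)-\overline\phi\{W_{t0}\bar N_t(u)\}\big]/\theta_\beta.
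\end{align*}
These are bounded in absolute value by a known constant $K_0$. A positive mean of $m_t^+$ shows that the hypothesized hazard ratio is too large. A positive mean of $m_t^-$ shows that it is too small.

\begin{lemma}
\label{lem:ineq}
Under every $Q\in\cP(\beta)$, we have $\EE\{m_t^\pm(u;\beta,l)\mid S_t\}\le0$ for all $t$, $u$ and $l$.
\end{lemma}

Any nonnegative combination of these functions, with weights depending on $S_t$, also has nonpositive mean. Algorithm~\ref{alg:cs} estimates the best combination. For each $t$, fix nested finite partitions of the range of $S_t$ that generate its Borel sets, where the $n$th partition has at most $\log n$ cells for $n\ge3$. The index $B$ runs over the cells of all $T$ partitions. For a cell belonging to decision point $t$, put $\ind_B=I_t\ind(S_t\in B)$. Let $u_n=n^{-1/10}\wedge\Delta$ and $\iota=(\log n)^{-2}$.

\begin{algorithm}[Confidence set $\hat\Theta$]
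\label{alg:cs}
Split the individuals into two pilot samples, each of size $\lfloor n/\log n\rfloor$, and a main sample containing the other $n_1$. Write $\PP^{(1)}$ and $\PP^{(2)}$ for the pilot averages.

\smallskip\noindent\textbf{Step 1:} On the first pilot sample, compute the estimator $\tilde\beta$ of Theorem~\ref{thm:rate}(i) with $s=1$, and
\[
\hat\lambda_B=M\wedge\frac{\PP^{(1)}\{\ind_BW_{t0}N_t(u_n)\}}{u_n(\PP^{(1)}\ind_B+\iota)}.
\]

\noindent\textbf{Step 2:} On the second pilot sample, compute
\begin{gather*}
\hat\mu_B=u_n^{-1}\PP^{(2)}\{\ind_Bf_tW_{t0}N_t(u_n)\},\qquad
\hat v_B=\iota+u_n^{-1}\PP^{(2)}\{\ind_B(W_{t0}-W_{t1}/\theta_{\tilde\beta})^2N_t(u_n)\},\\
\hat c_B^\pm=\iota+\big[-2u_n^{-2}\,\PP^{(2)}\{\ind_Bm_t^\pm(u_n;\tilde\beta,\hat\lambda_B)\}\big]_+.
\end{gather*}

\noindent\textbf{Step 3:} For each $\beta\in\Theta$, let $\sigma_B$ be the sign of $\hat\mu_B^\top(\beta-\tilde\beta)$, taken as $+$ at zero. Put $\hat c_B=\hat c_B^{\sigma_B}$ and $h_B=\Delta\wedge\{|\hat\mu_B^\top(\beta-\tilde\beta)|/\hat c_B\}$. Define
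\[
m(\beta)=\sum_B\frac{\hat c_B}{\hat v_B}\,\ind_B\int_0^{h_B}m_t^{\sigma_B}(u;\beta,\hat\lambda_B)\,du,
\qquad \bar m(\beta)=K_0\sum_B\frac{\hat c_Bh_B}{\hat v_B}.
\]

\noindent\textbf{Step 4:} With sums over the main sample, report
\[
\hat\Theta=\Big\{\beta\in\Theta:\ \sum_im_i(\beta)\le z_\alpha\Big[\sum_im_i(\beta)^2+n_1^{1/3}\bar m(\beta)^2\Big]^{1/2}\Big\}.
\]
\end{algorithm}

Lemma~\ref{lem:ineq} and the next theorem are proved in Appendix~\ref{app:attain}.

\begin{theorem}[Validity and efficiency of $\hat\Theta$]
\label{thm:attain}
Let $T$ and $\Delta$ be fixed, and let $M$ and $L$ be known.
\begin{enumerate}
\item[(i)] We have $\liminf_n\inf_{\beta\in\Theta}\inf_{Q\in\cP(\beta)}Q(\beta\in\hat\Theta)\ge1-\alpha$. This still holds if the cells and the outputs of Steps 1 and 2 are arbitrary functions of the pilot samples, with $\hat\lambda_B\in[0,M]$ and $\hat v_B,\hat c_B^\pm>0$.
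\item[(ii)] For every regular $P\in\cP^\circ(\beta^\star)$ and every $\delta\ne0$,
\[
\lim_{n\to\infty}P\big(\beta^\star+n^{-1/3}\delta\notin\hat\Theta\big)=\Phi\big\{J(\delta)^{1/2}-z_\alpha\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Robustness]
The nuisance functions $\lambda$, $v$ and $c^\pm$ need only be measurable in $S_t$. Their estimates may therefore converge arbitrarily slowly without loss of efficiency. To first order, Step 3 compares the observed events in the two arms using the triangular weight $(h_B-Y_t)_+$. Its bandwidth is short for moderator values at which bias can build up quickly.
\end{remark}

\subsection{Comparison with Existing Results}
\label{sec:compare}

With $k=0$ and $h=\Delta$, \eqref{eq:estimator} is the unadjusted log-link estimating function of \citet{cheng2026}, applied to the event indicator. Their general theory for globally robust Z-estimators requires an invertible derivative. Corollary~\ref{cor:none} shows that no bounded estimating function brings the hazard ratio within that theory in our model.

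In the mixed proportional hazards model, a time-constant frailty multiplies a common baseline hazard. \citet{elbers1982} proved identification when the frailty has finite mean. Some restriction on heterogeneity is necessary, since a positive stable frailty preserves proportional hazards while changing the ratio \citep{hougaard1986}. For Weibull baselines, \citet{hahn1994} found singular information, \citet{honore1990} built an estimator from the shortest durations, and \citet{ishwaran1996} obtained uniform rates slower than root-$n$. \citet{horowitz1999} treated nonparametric baselines. The idea of using early events is due to this literature. Here the frailty may act differently at each time, censoring may be dependent, and randomization is repeated. We obtain the exact power envelope in addition to rates.

\citet{sasieni1992} calculated classical information bounds for conditional hazard ratios, including the continuously stratified Cox model. Theorem~\ref{thm:bound} concerns a different benchmark, namely procedures that are valid without smoothness in the covariates. That viewpoint, and the device of imitating an unobserved variable by a rough function of a continuous covariate, come from \citet{robins1997}.

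Triangular weights, and the use of a closest null distribution to bound power at a smooth alternative, are familiar in convex Gaussian models \citep{donoho1994,armstrong2018}. Our lower bound must construct that null distribution so that $T$ nonlinear restrictions with non-nested conditioning sets hold exactly. For such conditioning sets, root-$n$ efficiency bounds are generally not explicit \citep{hristache2011}. Moment inequalities were used to handle dependent censoring by \citet{khan2009}.

\section{Asymptotic Theory for Globally Robust Estimating Inequalities}
\label{sec:theory}

The last step of Algorithm~\ref{alg:cs} applies to any family of models $\{\cP(\beta):\beta\in\Theta\}$. The following is a one-sided version of the definition of \citet{cheng2026}.

\begin{definition}
A real function $m(\beta,\eta)$ of one observation gives a \emph{globally robust estimating inequality} if $\EE_Qm(\beta,\eta)\le0$ for every $\beta$, every nuisance value $\eta$ and every $Q\in\cP(\beta)$.
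\end{definition}

Suppose a bound $|m(\beta,\eta)|\le\bar m(\beta,\eta)<\infty$ is known, and $\hat\eta$ is independent of the $n$ observations. Consider the test that rejects $\beta$ when
\begin{equation}
\label{eq:test}
\sum_{i=1}^nm_i(\beta,\hat\eta)>z_\alpha\Big\{\sum_{i=1}^nm_i(\beta,\hat\eta)^2+n^{1/3}\bar m(\beta,\hat\eta)^2\Big\}^{1/2}.
\end{equation}
The last term protects the level when very few individuals contribute to the sum. Below, $\PP$ denotes the mean under $P$ with $\hat\eta$ held fixed. The proof is in Appendix~\ref{app:general}.

\begin{theorem}
\label{thm:general}
\begin{enumerate}
\item[(i)] For a globally robust estimating inequality and any $\hat\eta$, the test \eqref{eq:test} has asymptotic level at most $\alpha$, uniformly over $\beta$ and $Q\in\cP(\beta)$.
\item[(ii)] Fix a law $P$, a sequence $\beta_n$ and $J\in(0,\infty]$. Let $\hat J_n$ be functions of $\hat\eta$ with $P(\hat J_n>J')\to1$ for every $J'<J$. Suppose that, at $(\beta_n,\hat\eta)$,
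\[
n^{1/3}\bar m^2=o_P(1),\qquad n\PP m\ge\{1-o_P(1)\}\hat J_n,\qquad n\PP m^2\le\{1+o_P(1)\}\hat J_n.
\]
Then the probability under $P$ of rejecting $\beta_n$ has lower limit at least $\Phi(J^{1/2}-z_\alpha)$.
\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Under bounded hazards, randomization supports inference on a causal excursion hazard ratio without a model for the baseline hazard or the censoring mechanism. For a fixed number of decision points, the cost is a rate slower than root-$n$, and $J$ gives the cost exactly at regular laws. Smoothness in time reduces this cost. Frequent enough randomization restores the root-$n$ rate.

The results have several limitations. The confidence set needs $M$ and $L$, which are best treated as sensitivity parameters. The procedures draw on the start of each window, so conclusions about the rest of the window rely on \eqref{eq:model}. The tuning sequences in Algorithm~\ref{alg:cs} were chosen for the proof, and we have not studied finite-sample performance. Our exact bound is for fixed $T$ and for validity without smoothness; in the other cases we obtain rates only. Finally, in directions with $J(\delta)=\infty$, as in Remark~\ref{rmk:asym}, we have not determined the optimal scale below $n^{-1/3}$.

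\appendix
\bigskip
\begin{center}{\Large\bfseries Appendix}\end{center}

\noindent Appendix~\ref{app:bound} proves the efficiency bound and Appendix~\ref{app:rate} the minimax rates. Appendix~\ref{app:general} proves the result on estimating inequalities. Appendix~\ref{app:attain} applies it to the confidence set.

\section{The Efficiency Bound}
\label{app:bound}

\subsection{Preliminaries}

Let $P$ be regular. Given $(S_t,I_t=1)$, let $F_a$ be the distribution function of $R_t(a)$, and let $\Pi_a(u)$ be the probability that $C_t(a)<u<R_t(a)$. Primes on functions denote derivatives. Then
\begin{equation}
\label{eq:basic}
F_a'=\bar q_a+\nu_a,\qquad\nu_a=r_a\Pi_a,\qquad\Pi_a'=\bar g_a-\nu_a,\qquad\Pi_a(0)=0.
\end{equation}
Definition~\ref{def:regular} has the following consequences. We have $1-F_a\ge\kappa$ and $\bar q_a(0)=\theta^a\lambda$. The hazard $\lambda(u):=\lambda_t(u\mid S_t)$ is Lipschitz with values in $[\kappa,M-\kappa]$. The function $\Pi_a(u)/u=\int_0^1\Pi_a'(uy)\,dy$ is Lipschitz and equals $\bar g_a(0)$ at zero. With early censoring it is at least $\kappa e^{-L}$, because $\Pi_a'\ge\kappa-L\Pi_a$. In particular, $P\in\cP_1$ for suitable constants.

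Theorem~\ref{thm:bound} is trivial if $J(\delta)=\infty$, so assume $J(\delta)<\infty$. Fix $\gamma\in(0,\kappa\wedge1)$, and put
\[
\eps=n^{-1/3},\qquad u_0=\eps^{1/2},\qquad\theta_n=\exp(f_t^\top\beta_n).
\]
In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They are uniform in $u$, in the history, and in the vector $\omega$ introduced below. They may depend on $P$, $\delta$ and $\gamma$.

\subsection{Least Favorable Curves at One Decision Point}

The next lemma changes the hazard ratio from $\theta$ to $\theta_n$ in three ways. The factor $1+\xi_a$ changes the observed events. The density $\tilde\nu_a$ changes the events after censoring. The factors $\rho_{a,\pm}$ split the population into two risk groups. Only the first change will be detectable.

\begin{lemma}
\label{lem:curves}
For large $n$ and each $t$, there are $\pi\in(0,1)$ and functions $\tilde\nu_a(u)$ and $\rho_{a,\pm}(u)$, all depending on $S_t$, and functions $\xi_a(u\mid H_t)$, with the following properties. Write $q_a^\dagger=q_a(1+\xi_a)$ and $\bar q_a^\dagger=\EE_tq_a^\dagger$.
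\begin{enumerate}
\item[(i)] For each $z\in\{+,-\}$ there is $\lambda_z(u)\in[0,M]$ such that, for $a=0,1$, the function $\rho_{a,z}\bar q_a^\dagger+\tilde\nu_a$ is the density on $(0,\Delta]$ of an event time with hazard $\theta_n^a\lambda_z$.
\item[(ii)] $\pi\rho_{a,+}+(1-\pi)\rho_{a,-}=1$. The $\rho_{a,z}$ are bounded above and away from zero, and equal $1+o(1)$ for $u>u_0$.
\item[(iii)] $\xi_a=O(\eps)$, and $\xi_a$ vanishes outside an interval $[0,O(\eps)]$. Moreover,
\[
n\sum_t\EE\{I_tD_t\,\xi_{A_t}(Y_t\mid H_t)^2\}\to J_\gamma,\qquad\text{where }\lim_{\gamma\downarrow0}J_\gamma=J(\delta).
\]
\item[(iv)] Without early censoring, $\tilde\nu_a=0$. With early censoring, both $\tilde\nu_a(u)/u$ and $\{L\Pi_a(u)-\tilde\nu_a(u)\}/u$ exceed a positive constant, and $\int_0^u(\tilde\nu_a-\nu_a)=o(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$ and $S_t$, and put $\pi=\lambda/M$. If $f_t^\top\delta=0$, take $\xi_a=0$, $\rho_{a,z}=1$ and $\tilde\nu_a=\nu_a$. Otherwise let $\sigma=\sign(f_t^\top\delta)$. Let $c_1$ and $c_0$ be $1-\gamma$ times the second and third terms of $c^\sigma$ in \eqref{eq:cplus} and \eqref{eq:cminus}. Put
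\[
c_F=(1-\gamma)|\theta-1|\lambda(M-\lambda)\,\ind(\sigma\log\theta\ge\gamma),\qquad c=c_F+c_1+c_0.
\]
Then $c$ is bounded above and away from zero, uniformly for small $\gamma$. With early censoring this follows from Definition~\ref{def:regular}(ii). Without it, $J(\delta)<\infty$ forces $\sigma\log\theta\ge\kappa$ almost surely where $f_t^\top\delta\neq 0$, so $c_F$ is bounded away from zero. Also $c\to c^\sigma$ as $\gamma\downarrow0$.

\smallskip\noindent\textbf{Step 1: Observed events.}
Write $v=v_1+v_0$ for the two terms of \eqref{eq:v}, and let $\vartheta=\theta/\theta_n$. Define $b>0$ by
\begin{equation}
\label{eq:b}
\sigma b\,(v_0+\vartheta v_1)/v=(1-\vartheta)\lambda.
\end{equation}
Then $b=\eps|\lambda f_t^\top\delta|\{1+O(\eps)\}$ and $1-\vartheta=O(b)$. Put $h=b/c$, which is of the same order as $b$, so $h=o(u_0)$. Let
\[
w(u)=(b-cu)_+=b-c(u\wedge h),\qquad
\xi_1=\frac{\sigma w}{p_t\theta v},\qquad\xi_0=-\frac{\sigma w}{(1-p_t)v}.
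\]
Since $q_a$ is Lipschitz,
\[
\EE_t(D_t\xi_{A_t}^2)=\{1+O(h)\}\int_0^h\frac{w^2}{v}\,du=\{1+O(h)\}\frac{b^3}{3cv}.
\]
Bounded convergence gives (iii).

\smallskip\noindent\textbf{Step 2: Events after censoring.}
Put
\[
\nu_1^\dagger=\nu_1+\sigma\theta c_1(u\wedge h)\ind(u\le u_0),\qquad
\nu_0^\dagger=\nu_0-\sigma c_0(u\wedge h)\ind(u\le u_0).
\]
These satisfy (iv). To see this, suppose there is early censoring. The distances from $\nu_a$ to $0$ and to $L\Pi_a$ are $r_a\Pi_a$ and $(L-r_a)\Pi_a$. Both exceed a positive constant times $u$. For $u\le u_0$ they equal $r_a(0)\bar g_a(0)u+o(u)$ and $\{L-r_a(0)\}\bar g_a(0)u+o(u)$. The shift uses at most a fraction $1-\gamma+o(1)$ of the distance in the direction in which it moves. Its integral up to $u$ is $O(hu)$.

Let $F_a^\dagger$ have density $\bar q_a^\dagger+\nu_a^\dagger$, and let $\Lambda_a^\dagger=-\log(1-F_a^\dagger)$. The remaining departure from hazard ratio $\theta_n$ is
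\[
\Gamma=\Lambda_0^\dagger-\Lambda_1^\dagger/\theta_n .
\]
The change in density $e_a=(F_a^\dagger-F_a)'$ is $O(b)$ and vanishes for $u>u_0$. Hence $F_a^\dagger-F_a=O\{b(u\wedge u_0)\}$. For $u\le u_0$ we get $(\Lambda_a^\dagger)'=\theta^a\lambda(u)+e_a+O(bu)$, where
\[
e_1/\theta=\sigma\{wv_1/v+c_1(u\wedge h)\}+O(bu),\qquad
e_0=-\sigma\{wv_0/v+c_0(u\wedge h)\}+O(bu).
\]
So $\Gamma'=(1-\vartheta)\lambda+e_0-\vartheta e_1/\theta+O(bu)$. Substituting \eqref{eq:b} and $b-w=c(u\wedge h)$ gives
\begin{equation}
\label{eq:gap1}
\Gamma'(u)=\sigma c_F(u\wedge h)+O(hu),\qquad u\le u_0.
\end{equation}
On this range $hu=o(u\wedge h)$. For later times,
\begin{equation}
\label{eq:gap2}
\Gamma'(u)=(1-\vartheta)\lambda(u)+O(hu_0),\qquad u>u_0,
\end{equation}
so that $\sigma\Gamma'(u)/h$ is bounded above and away from zero there.

\smallskip\noindent\textbf{Step 3: The case $c_F=0$.}
This case arises only with early censoring. By \eqref{eq:gap1}, \eqref{eq:gap2} and $h=o(u_0)$, both $\Gamma'(u)$ and $\Gamma(u)$ are $o(u)$. Thus the survival function $(1-F_0^\dagger)^{\theta_n}=(1-F_1^\dagger)e^{-\theta_n\Gamma}$ has density $\bar q_1^\dagger+\tilde\nu_1$ for some $\tilde\nu_1=\nu_1^\dagger+o(u)$. Take $\tilde\nu_0=\nu_0^\dagger$ and $\rho_{a,z}=1$. Then (ii) and (iv) hold. Part (i) holds with $\lambda_z=(\Lambda_0^\dagger)'=\lambda(u)+O(\eps)$.

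\smallskip\noindent\textbf{Step 4: The case $c_F>0$.}
Now $\sigma(\theta_n-1)$ is bounded below by a positive constant. Take $\tilde\nu_a=\nu_a^\dagger$. Define
\[
\Upsilon(x)=\theta_n^{-1}\log\big[\pi\{1-(1-\pi)x\}^{\theta_n}+(1-\pi)(1+\pi x)^{\theta_n}\big].
\]
We have $\Upsilon(0)=0$ and $\Upsilon'(x)=(\theta_n-1)\pi(1-\pi)x\{1+O(x)\}$ near zero. The function $\Gamma$ is $O(h)$ and has sign $\sigma$. Hence $\Upsilon\{x(u)\}=\Gamma(u)$ has a unique small solution $x(u)\ge0$. This solution is continuous and piecewise differentiable, with $x(0)=0$ and $x=o(1)$.

Note that $c_F=(1-\gamma)M^2|\theta-1|\pi(1-\pi)$. For $u\le u_0$, \eqref{eq:gap1} therefore gives
\[
x(u)^2=\{1+o(1)\}\,2(1-\gamma)M^2\int_0^u(y\wedge h)\,dy\ \ge\ \{1+o(1)\}(1-\gamma)M^2(u\wedge h)^2 .
\]
It follows that
\begin{equation}
\label{eq:xprime}
0\le x'(u)=\frac{\Gamma'(u)}{\Upsilon'\{x(u)\}}\le\{1+o(1)\}(1-\gamma)^{1/2}M,\qquad 0<u<u_0.
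\end{equation}
For $u>u_0$, $\sigma\Gamma(u)$ is of exact order $hu$. So $x'(u)=O\{(h/u)^{1/2}\}=o(1)$ there.

Put $G_+=(1-F_0^\dagger)\{1-(1-\pi)x\}$ and $G_-=(1-F_0^\dagger)(1+\pi x)$. By the choice of $x$,
\begin{equation}
\label{eq:mix}
\pi G_+^{\theta_n^a}+(1-\pi)G_-^{\theta_n^a}=1-F_a^\dagger,\qquad a=0,1.
\end{equation}
The hazards of $G_+$ and $G_-$ are
\[
\lambda_+=(\Lambda_0^\dagger)'+\frac{(1-\pi)x'}{1-(1-\pi)x},\qquad
\lambda_-=(\Lambda_0^\dagger)'-\frac{\pi x'}{1+\pi x}.
\]
For $u<u_0$, \eqref{eq:xprime} places them between $\lambda\{1-(1-\gamma)^{1/2}\}-o(1)$ and $\lambda+(1-\gamma)^{1/2}(M-\lambda)+o(1)$. For $u>u_0$ they equal $\lambda(u)+o(1)$. So they are at most $M$ and bounded away from zero.

Define $\rho_{a,z}=\{-(G_z^{\theta_n^a})'-\tilde\nu_a\}/\bar q_a^\dagger$. This gives (i), and \eqref{eq:mix} gives the identity in (ii). For $u\le u_0$ we have $\tilde\nu_a=o(1)$, so $\rho_{a,z}$ is bounded above and away from zero. For $u>u_0$ we have $-(G_z^{\theta_n^a})'=F_a'+o(1)$, so $\rho_{a,z}=1+o(1)$.
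\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound} and Corollary~\ref{cor:none}}

A change in one window alters the law of later histories, and hence the later curves given $S_t$. We correct for this exactly. The correction is affine in the likelihood ratio, so it can be averaged over the risk groups.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
\textbf{Step 1: A family of null laws.}
Fix $\omega\in[0,1]^T$. Let $Z_t=+$ if $\omega_t\le\pi(S_t)$, and $Z_t=-$ otherwise. We build an observed-data law $P_\omega$ forward in time. It has the same conditional distributions as $P$ at every stage, with one exception. When $I_t=1$, the event sub-density $q_a$ is replaced by $q_a^\omega$ below, and the outcome $(Y_t,D_t)=(\Delta,0)$ absorbs the change in total mass.

Let $\ell_t$ be the density of $P_\omega$ relative to $P$ on $H_t$. It depends on $\omega$ only through $\omega_1,\dots,\omega_{t-1}$, and $\ell_1=1$. Let $\cE_t$ be the event that $I_jN_j(u_0)=0$ for all $j<t$. With $\EE_t$ taken under $P$, define
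\begin{equation}
\label{eq:recursion}
q_a^\omega=\rho_{a,Z_t}\Big(q_a^\dagger-\frac{\ind_{\cE_t}\zeta_a}{\ell_t}\Big),\qquad
\zeta_a=\frac{\EE_t\{(\ell_t-1)(q_a^\dagger-\bar q_a^\dagger)\}}{\EE_t\ind_{\cE_t}}.
\end{equation}
If $S_t=H_t$, set $\zeta_a=0$ instead.

We claim that $\ell_t$ is bounded above and away from zero, and equals $1+o(1)$ on $\cE_t$. Assume this at $t$. If $S_t\ne H_t$, Definition~\ref{def:regular}(iii) gives $\EE_t\ind_{\cE_t}=1-O(u_0)$ and $\EE_t|\ell_t-1|=o(1)$. So in all cases $\zeta_a=o(1)$. By Lemma~\ref{lem:curves}(ii) and (iii), the ratio $q_a^\omega/q_a$ is bounded above and away from zero, and equals $1+o(1)$ for $u>u_0$. Hence $\int|q_a^\omega-q_a|=o(1)$. The probability of $(\Delta,0)$ was at least $\kappa$, so it changes by a factor $1+o(1)$. The new conditional law is therefore a probability distribution, and the claim holds at $t+1$.

Since $\EE_t(q_a^\dagger-\bar q_a^\dagger)=0$, \eqref{eq:recursion} gives
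\[
\EE_t(\ell_tq_a^\omega)=\rho_{a,Z_t}\,\bar q_a^\dagger\,\EE_t\ell_t.
\]
Thus, under $P_\omega$, the event sub-density averaged given $(S_t,I_t=1)$ is exactly $\rho_{a,Z_t}\bar q_a^\dagger$. The averaged censoring sub-density is $\bar g_a^\omega=\EE_t(\ell_tg_a)/\EE_t\ell_t=\bar g_a+o(1)$.

With early censoring, put $\Pi_a^\omega(u)=\int_0^u(\bar g_a^\omega-\tilde\nu_a)$. By \eqref{eq:basic} and Lemma~\ref{lem:curves}(iv), $\Pi_a^\omega=\Pi_a+o(u)$ and $0\le\tilde\nu_a\le L\Pi_a^\omega$. Give censored individuals the unobserved event hazard $\tilde\nu_a/\Pi_a^\omega\le L$. The probability $y(u)$ of being censored and still event-free then solves $y'=\bar g_a^\omega-(\tilde\nu_a/\Pi_a^\omega)y$ with $y(0)=0$. The unique solution is $\Pi_a^\omega$, so the events after censoring have sub-density $\tilde\nu_a$.

Generate the potential times of the two arms independently given $H_t$, before drawing $A_t$. Given $(S_t,I_t=1)$, the time $R_t(a)$ then has density $\rho_{a,Z_t}\bar q_a^\dagger+\tilde\nu_a$. By Lemma~\ref{lem:curves}(i), $P_\omega\in\cP^\circ(\beta_n)$.

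\smallskip\noindent\textbf{Step 2: The mixture.}
Let $Q_n=\int_{[0,1]^T}P_\omega\,d\omega$. Taking $U_t=\omega$ shows that $Q_n\in\cP(\beta_n)$. Here Assumption~\ref{asu:bounded}(ii) holds because a mixture of laws with hazards at most $L$ has hazard at most $L$.

By \eqref{eq:recursion}, $\ell_tq_a^\omega$ is the product of $\rho_{a,Z_t}$ and an affine functional of $\ell_t$. The first factor depends on $\omega$ only through $\omega_t$ and has average one. The second does not depend on $\omega_t$. Consequently $Q_n$ is the law produced by the same recursion with $\rho_{a,z}\equiv1$. We claim that its density $\bar\ell_t$ relative to $P$ satisfies
\begin{equation}
\label{eq:lr}
\bar\ell_t=1+\sum_{j<t}I_jD_j\,\xi_{A_j}(Y_j\mid H_j)+O(\eps^2),\qquad t\le T+1,
\end{equation}
where $\bar\ell_{T+1}=dQ_n/dP$. Assume \eqref{eq:lr} at $t$. Lemma~\ref{lem:curves}(iii) and Definition~\ref{def:regular}(iii) show that the correction $\zeta_a$ computed from $\bar\ell_t$ is $O(\eps^2)$. Also $\int|q_a^\dagger-q_a|=O(\eps^2)$. So window $t$ multiplies the density by $1+I_tD_t\xi_{A_t}+O(\eps^2)$, which gives \eqref{eq:lr} at $t+1$.

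\smallskip\noindent\textbf{Step 3: The power bound.}
Under $P$, the variable $dQ_n/dP-1$ has mean zero and is $O(\eps)$. Two given summands of \eqref{eq:lr} are both nonzero with probability $O(\eps^2)$, so their product has mean $O(\eps^4)=o(1/n)$. Hence
\begin{equation}
\label{eq:chi}
n\,\EE_P(dQ_n/dP-1)^2\to J_\gamma .
\end{equation}
The Lindeberg theorem and a second-order expansion of the logarithm show that $\log(dQ_n^n/dP^n)$ converges in law to $N(-J_\gamma/2,J_\gamma)$ under $P^n$. By Le Cam's third lemma, it converges to $N(J_\gamma/2,J_\gamma)$ under $Q_n^n$. Since $\EE_{Q_n}\psi_n\le\alpha+o(1)$, the Neyman--Pearson lemma gives $\limsup_n\EE_P\psi_n\le\Phi(J_\gamma^{1/2}-z_\alpha)$. Now let $\gamma\downarrow0$.

\smallskip\noindent\textbf{Step 4: Removing the frailty.}
Divide the range of the common continuous baseline covariate into $n^3$ cells of equal probability. Draw an independent uniform $\omega^{(j)}$ for each cell $j$. Let $P^*$ draw $X_1$ from $P$ and then follow $P_{\omega^{(j)}}$ if the covariate falls in cell $j$. The cell is a function of every $S_t$, so $P^*\in\cP^\circ(\beta_n)$.

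The average of $(P^*)^n$ over the $\omega^{(j)}$ agrees with $Q_n^n$ on the event that the $n$ individuals occupy distinct cells. This event has probability at least $1-1/n$ under both. Control of the level over $\cP^\circ(\beta_n)$ therefore implies $\EE_{Q_n}\psi_n\le\alpha+o(1)$, and Step 3 applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:none}]
Take $\delta$ with $J(\delta)<\infty$. We have $\EE_{Q_n}m(\beta_n)=0$. In the version for $\cP^\circ$, this holds because $Q_n$ is an average of laws in $\cP^\circ(\beta_n)$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $\EE_Pm(\beta_n)=O(n^{-1/2})=o(n^{-1/3})$. Since $\EE_Pm(\beta^\star)=0$, the derivative in direction $\delta$ is zero. With early censoring, $J(\delta)<\infty$ for every $\delta$. Without it, $J(\delta)<\infty$ for $\delta=\beta^\star\ne0$.
\end{proof}

\section{The Minimax Rate}
\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
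All bounds are uniform over $\cP_s$. Put $\theta=\exp(f_t^\top\beta^\star)$ and $\Lambda(u)=\int_0^u\lambda_t(y\mid S_t,U_t)\,dy$. Model \eqref{eq:model} gives
\[
\bar q_1/\theta-\bar q_0=\EE_t\{\lambda_t(e^{-\theta\Lambda}-e^{-\Lambda})\}-\nu_1/\theta+\nu_0 .
\]
The function $\varphi=e^{-\theta\Lambda}-e^{-\Lambda}$ vanishes at zero, so $\varphi(u)/u=\int_0^1\varphi'(uy)\,dy$. Thus $\bar q_1/\theta-\bar q_0$ is $u$ times a member of $\cH(s,K')$, for a constant $K'$.

Let $Q_a=\int_0^1\cK_k(y)\bar q_a(hy)\,dy$. A Taylor expansion at zero and \eqref{eq:kernel} give $Q_1/\theta-Q_0=O(b_n)$. Here $b_n=h^{s+1}$ for $s<\infty$. For $s=\infty$, Cauchy's estimates give $b_n=k2^{-k}$. Hence
\begin{equation}
\label{eq:Psi}
\Psi(\beta):=\EE\Psi_n(\beta)=\frac1T\sum_t\EE\big[I_tf_t\{e^{-f_t^\top(\beta-\beta^\star)}-1\}Q_0\big]+O(b_n).
\end{equation}

We may assume $Q_0\ge\kappa/2$. For $s=0$ and small $h$, this follows from $\cK_0=1$ and $\bar q_0(u)\ge\kappa e^{-Mu}-Ku$. For $s>0$ we have $\bar q_0(0)\ge\kappa$, and $Q_0-\bar q_0(0)$ is $O(h^{s\wedge1})$ if $s<\infty$ and $O(b_n)$ if $s=\infty$. If $s<\infty$ and $h$ is not small, then $\varrho_n$ is bounded below and the claim follows from the compactness of $\Theta$.

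On bounded sets, $x(1-e^{-x})$ is at least a positive constant times $x^2$. Take the inner product of \eqref{eq:Psi} with $\beta^\star-\beta$ and use the lower bound on $T^{-1}\sum_t\EE(I_tf_tf_t^\top)$. This gives $|\beta-\beta^\star|=O\{|\Psi(\beta)|+b_n\}$. Since $|\Psi_n(\hat\beta)|\le|\Psi_n(\beta^\star)|$,
\[
|\hat\beta-\beta^\star|=O\Big(\sup_\Theta|\Psi_n-\Psi|+b_n\Big).
\]

Fix an open ball containing $\Theta$. By the Sobolev inequality, the square of this supremum is at most a constant times the sum of the squared $L_2$ norms, over the ball, of the derivatives of $\Psi_n-\Psi$ of order at most $d$. One individual's contribution to each derivative is $O\{\mathcal N/(Th)\}$, where $\mathcal N=\sum_tI_tN_t(h)|\cK_k(Y_t/h)|$. Condition on $H_t$ and use $q_a\le K$ and $Th\le1$ to get
\[
\EE\mathcal N^2\le KTh\int_0^1\cK_k^2+\Big(KTh\int_0^1|\cK_k|\Big)^2=O\{Th(k+1)^2\}.
\]
Therefore $\EE|\hat\beta-\beta^\star|^2=O\{(k+1)^2/(nTh)+b_n^2\}=O(\varrho_n^2)$.
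\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
\textbf{Step 1: Reduction to one window.}
Take $I_t\equiv1$ and no early censoring. Generate the covariates independently of treatments and outcomes, with the real covariate in each $S_t$ uniform on $[0,1]$. Let $\log\theta\in\Theta$, and let $G_+$ and $G_-$ be survival functions whose hazards lie in $\cH(s,K)$ and take values in $[\kappa,M]$.

For each $t$, divide $[0,1]$ into equal cells and give the cells independent random signs, independently across $t$. In window $t$, use the survival function $G_z^{\theta^a}$ in arm $a$, where $z$ is the sign of the cell containing the covariate. Every law obtained in this way is in $\cP_s$ and has no frailty. As the number of cells grows, the probability that two individuals share a cell at some $t$ tends to zero. So the average $n$-sample law converges in total variation to that of a trial in which each window has survival function $(G_+^{\theta^a}+G_-^{\theta^a})/2$, whatever the history.

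Consider two such limiting trials. Their hazards are bounded above and away from zero. Let $d_a(u)$ be the difference between their hazards in arm $a$. By the chain rule, their Kullback--Leibler divergence is at most a constant times
\begin{equation}
\label{eq:kl}
nT\int_0^\Delta(d_0^2+d_1^2)\,du,
\end{equation}
for any randomization probabilities. If \eqref{eq:kl} is bounded and the two values of $\theta$ differ by $\eps$, Le Cam's two-point method gives a lower bound of order $\eps^2$.

Fix $\lambda_0\in(\kappa,M)$, and fix $\theta\ne1$ with $\log\theta$ interior to $\Theta$. Below, $c_*$ is a sufficiently small positive constant. Using $G_\pm(u)=e^{-\lambda_0u}$ in both trials and $\eps=c_*(nT\Delta)^{-1/2}$ gives a lower bound of order $(nT\Delta)^{-1}$. For $s<\infty$, this proves the claim when $\Delta\le(nT)^{-1/(2s+3)}$. So in that case we may now assume $h:=(nT)^{-1/(2s+3)}<\Delta$.

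\smallskip\noindent\textbf{Step 2: Two mixtures.}
Put $\theta_1=\theta+\eps$ and
\[
\Upsilon_\theta(y)=\log\big[\{(1+\sqrt y)^\theta+(1-\sqrt y)^\theta\}/2\big].
\]
This function is analytic in $(\theta,y)$ near $y=0$. It vanishes at $y=0$, with derivative $\theta(\theta-1)/2\ne0$. Fix a small $\varsigma>0$. The expression
\[
\Xi(u,y,\theta_1)=\big[u^{-2}\,\Upsilon_{\theta_1}^{-1}\{\Upsilon_\theta(\varsigma^2u^2)+u^2y\}\big]^{1/2}
\]
has a removable singularity at $u=0$. It is analytic for complex $|u|\le3$ and $(y,\theta_1)$ near $(0,\theta)$, and $\Xi(u,0,\theta)=\varsigma$.

For a function $\varpi$ with $\varpi(0)=1$, chosen below, put
\[
y(u)=\eps\lambda_0u^{-2}\int_0^u(1-\varpi),\qquad x(u)=u\,\Xi\{u,y(u),\theta_1\}.
\]
The first trial uses $\theta$ and $G_\pm=e^{-\lambda_0u}(1\pm\varsigma u)$. The second uses $\theta_1$ and $G_\pm=e^{-\lambda_0u}\{1\pm x(u)\}$. Their untreated arms agree. The log survival function of the treated arm in the second trial is
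\[
-\theta_1\lambda_0u+\Upsilon_{\theta_1}(x^2)=-\theta\lambda_0u+\Upsilon_\theta(\varsigma^2u^2)-\eps\lambda_0\int_0^u\varpi .
\]
Therefore \eqref{eq:kl} equals $nT\eps^2\lambda_0^2\int_0^\Delta\varpi^2$. The hazards of $G_\pm$ in the second trial are $\lambda_0\mp x'/(1\pm x)$. For small $\varsigma$, the hazards in both trials satisfy the requirements of Step 1, provided that $x'-\varsigma\in\cH(s,K'')$ for a small enough $K''$. We now verify this.

\smallskip\noindent\textbf{Step 3: The case $s<\infty$.}
Let $\chi$ be a smooth function equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Take $\eps=c_*h^{s+1}$, and let $\varpi$ be the derivative of $u\{1-\chi(u/h)\}$. Then $\varpi$ is bounded and supported on $[0,h]$. So \eqref{eq:kl} is $O(nT\eps^2h)=O(1)$.

Here $y(u)=\eps\lambda_0\chi(u/h)/u$. It vanishes for $u\le h/2$ and has $j$th derivative $O(\eps u^{-1-j})$. In particular $y=O(c_*)$. By the chain rule, for $j\le\lceil s\rceil+1$, the $j$th derivative of $x(u)-u\,\Xi(u,0,\theta_1)$ is
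\[
O(\eps u^{-j})\,\ind(u\ge h/2)=O(c_*h^{s+1-j}).
\]
The same derivatives of $u\,\Xi(u,0,\theta_1)-\varsigma u$ are $O(\eps)$. For $s>0$, the H\"older condition follows by using the bound for $j=\lceil s\rceil+1$ at distances below $h$, and the bound for $j=\lceil s\rceil$ at larger distances. Thus $x'-\varsigma\in\cH\{s,O(c_*)\}$. This gives a lower bound of order $h^{2s+2}$.

\smallskip\noindent\textbf{Step 4: The case $s=\infty$.}
Take $k=\lfloor c_*\log n\rfloor$, $\varpi=\cK_k/(k+1)^2$ and $\eps=(k+1)n^{-1/2}$. By \eqref{eq:kernel}, $\varpi(0)=1$ and $\int_0^1\varpi^2=(k+1)^{-2}$, so \eqref{eq:kl} is bounded. The function $y$ is a polynomial. We have $|P_j(1-2u)|\le15^j$ for $|u|\le3$, so the maximum principle gives $y=O(15^k\eps)=o(1)$ on that disc. Hence $x(u)-\varsigma u\to0$ uniformly for $|u|\le3$. By Cauchy's estimate, $x'-\varsigma\in\cH\{\infty,o(1)\}$. This gives a lower bound of order $(\log n)^2/n$.
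\end{proof}

\section{Globally Robust Estimating Inequalities}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Condition on $\hat\eta$ and rescale. It suffices to consider any sequence of laws with $|m|\le\bar m=1$ and $\EE m\le0$, since the test never rejects when $\bar m=0$. Put $V_n=n\EE m^2$ and pass to a subsequence.

If $V_n$ is bounded, Chebyshev's inequality bounds the rejection probability by $V_n/(z_\alpha^2n^{1/3})\to0$. If $V_n\to\infty$, then $\sum_im_i^2/V_n\to1$ in probability, because its variance is at most $1/V_n$. Along a further subsequence, the Lindeberg theorem shows that $\sum_i(m_i-\EE m)/V_n^{1/2}$ converges to a centered normal law with variance at most one. Since $\EE m\le0$, the limiting rejection probability is at most $\alpha$.

(ii) Pass to a subsequence along which the hypotheses hold almost surely, and condition on $\hat\eta$. Divide $m$ and $\bar m$ by $\hat J_n^{1/2}$. Then $n^{1/3}\bar m^2\to0$. Along a further subsequence, $n\PP m\to\mu\in[J^{1/2},\infty]$ and $n\PP m^2\to\varsigma^2\in[0,1]$. The right side of \eqref{eq:test} converges in probability to $z_\alpha\varsigma$.

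If $\mu=\infty$ or $\varsigma=0$, Chebyshev's inequality shows that the test rejects with probability tending to one. Otherwise the left side converges in law to $N(\mu,\varsigma^2)$. The power then tends to $\Phi(\mu/\varsigma-z_\alpha)\ge\Phi(J^{1/2}-z_\alpha)$. Fatou's lemma removes the conditioning.
\end{proof}

\section{Validity and Efficiency of the Confidence Set}
\label{app:attain}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
Let $F_a(u)=\EE_t\ind\{R_t(a)\le u\}$. By Assumption~\ref{asu:causal}, $F_a(u)=\EE_t\{W_{ta}\ind(R_t\le u)\}$. By Assumption~\ref{asu:bounded}(ii), a censored individual has an event by time $u$ with conditional probability at most $L(u-Y_t)_+$. Hence
\[
\EE_t\{W_{ta}N_t(u)\}\le F_a(u)\le\EE_t\{W_{ta}\bar N_t(u)\}.
\]
Given $(S_t,U_t,I_t=1)$, the pair of risks lies on the arc, and so between the two lines. Averaging over $U_t$ gives $\underline\phi(F_0)\le F_1\le\overline\phi(F_0)$. Both lines are increasing and affine, and the result follows.
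\end{proof}

\begin{lemma}
\label{lem:expand}
Let $P$ be regular, $\sigma\in\{+,-\}$ and $e=f_t^\top(\beta-\beta^\star)$. Put $c_l^\sigma=c^\sigma+\{\sigma(1-\theta)\}_+(l-\lambda)^2$. Uniformly in $\beta\in\Theta$, $l\in[0,M]$ and $u\in(0,\Delta]$,
\begin{align}
\EE_tm_t^\sigma(u;\beta,l)&=\sigma\lambda eu-c_l^\sigma u^2/2+O(u^3+e^2u),\label{eq:mean}\\
m_t^\sigma(u;\beta,l)&=\sigma I_t(W_{t0}-W_{t1}/\theta)N_t(u)+O\{(u+|e|)I_t\ind(Y_t\le u)+u^2\}.\label{eq:path}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, with $\bar g_a$ and $r_a$ evaluated at zero,
\begin{align*}
\EE_t\{W_{ta}N_t(u)\}&=F_a(u)-\bar g_ar_au^2/2+O(u^3),\\
\EE_t\{W_{ta}\bar N_t(u)\}&=F_a(u)+\bar g_a(L-r_a)u^2/2+O(u^3).
\end{align*}
We have $F_0=\lambda u+O(u^2)$ and $F_1=1-(1-F_0)^\theta$. Hence $\{\phi(F_0)-F_1\}/\theta_\beta=\lambda eu+O(|e|u^2+e^2u)$.

On the arc, $\phi''/\theta_\beta=1-\theta_\beta+O(u)$. So at $F_0$, the vertical distances from the arc to the chord and to the tangent, divided by $\theta_\beta$, are
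\[
|\theta_\beta-1|\lambda(M-\lambda)u^2/2+O(u^3)\qquad\text{and}\qquad|\theta_\beta-1|(l-\lambda)^2u^2/2+O(u^3).
\]
The function $m_t^\sigma$ uses the chord when $\sigma(\theta_\beta-1)>0$ and the tangent when $\sigma(\theta_\beta-1)<0$. Both lines have slope $\theta_\beta\{1+O(u)\}$ and intercept $O(u^2)$, and $\theta_\beta=\theta+O(|e|)$. Combining these facts with $2|e|u^2\le u^3+e^2u$ gives \eqref{eq:mean}. The same slopes and intercepts, with $0\le\bar N_t-N_t\le Lu\ind(Y_t\le u)$, give \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Part (i) follows from Lemma~\ref{lem:ineq} and Theorem~\ref{thm:general}(i), since $|m(\beta)|\le\bar m(\beta)$. Theorem~\ref{thm:bound} then gives the upper limit in part (ii). For the lower limit, we verify the conditions of Theorem~\ref{thm:general}(ii) at $\beta_n=\beta^\star+\eps\delta$, where $\eps=n^{-1/3}$. Note that $J(\delta)>0$, because $\sum_t\EE(I_tf_tf_t^\top)$ is invertible.

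Write $x\approx y$ if $x-y=O_P(n^{-c})$ for some $c>0$, uniformly over cells. There are at most $T\log n$ cells, and $\hat v_B,\hat c_B^\pm\ge\iota$. So this relation is preserved by the sums, products and quotients below.

\smallskip\noindent\textbf{Step 1: The pilot estimates.}
Since $P\in\cP_1$, Theorem~\ref{thm:rate}(i) gives $\tilde\beta-\beta^\star=O_P\{(n/\log n)^{-2/5}\}$. Thus $(\tilde\beta-\beta^\star)/\eps\approx0$. Chebyshev's inequality, the Lipschitz property of $q_a$, and \eqref{eq:mean} at $u=u_n$ give
\begin{gather*}
\hat\lambda_B\approx\frac{\EE(\ind_B\lambda)}{\EE\ind_B+\iota},\qquad
\hat\mu_B\approx\mu_B:=\EE(\ind_B\lambda f_t),\\
\hat v_B\approx v_B:=\iota+\EE(\ind_Bv),\qquad
\hat c_B^\pm\approx c_B^\pm:=\iota+\PP(\ind_Bc^\pm_{\hat\lambda_B}).
\end{gather*}
For the last two relations, we condition on the first pilot sample. Let $\hat b_B=\hat\mu_B^\top(\beta_n-\tilde\beta)/\eps$. Then $\hat b_B\approx\mu_B^\top\delta$. With probability tending to one, $h_B=\eps|\hat b_B|/\hat c_B=O(\eps\log^2n)$ for every $B$. In particular, $n^{1/3}\bar m(\beta_n)^2\approx0$.

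\smallskip\noindent\textbf{Step 2: The first two moments.}
Define $\hat J_n=\sum_B|\hat b_B|^3/(3\hat c_B\hat v_B)$. Integrating \eqref{eq:mean} gives
\[
n\PP m(\beta_n)\approx\sum_B\frac{\hat c_B}{\hat v_B}
\bigg\{\sigma_B\mu_B^\top\delta\,\frac{\hat b_B^2}{2\hat c_B^2}-(c_B^{\sigma_B}-\iota)\frac{|\hat b_B|^3}{6\hat c_B^3}\bigg\}
\ge\hat J_n-o_P(1).
\]
By \eqref{eq:path}, $m(\beta_n)$ equals
\[
\sum_B\frac{\hat c_B}{\hat v_B}\,\sigma_B\ind_B\,(W_{t0}-W_{t1}/\theta)\,D_t\,(h_B-Y_t)_+
\]
plus a remainder. Up to powers of $\log n$, the remainder has second moment $O_P(\eps^5)$. Products of terms from different decision points have mean $O_P(\eps^4)$ up to such powers, because $q_a\le K$. Different cells at the same decision point are disjoint. Hence
\[
n\PP m(\beta_n)^2\approx\sum_B\frac{\hat c_B^2}{\hat v_B^2}\,(v_B-\iota)\,\frac{|\hat b_B|^3}{3\hat c_B^3}\le\hat J_n+o_P(1).
\]

\smallskip\noindent\textbf{Step 3: The limit of $\hat J_n$.}
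Let $\jmath(b,c^+,c^-,v)=|b|^3/(3c^{\sign b}v)$, with the conventions of \eqref{eq:J}. This function is nonnegative and homogeneous of degree one. It is lower semicontinuous on $\{c^\pm\ge0,\ v>0\}$. If $\hat b_B$ and $\mu_B^\top\delta$ have different signs, then both are $\approx0$. Therefore
\[
\hat J_n\approx\sum_B\jmath(\mu_B^\top\delta,c_B^+,c_B^-,v_B)
=\PP\sum_B\ind_B\,\jmath\bigg(\frac{\mu_B^\top\delta}{\EE\ind_B},\frac{c_B^+}{\EE\ind_B},\frac{c_B^-}{\EE\ind_B},\frac{v_B}{\EE\ind_B}\bigg),
\]
where cells of probability zero are omitted.

Regard each cell quantity as a step function of $S_t$ on $\{I_t=1\}$. The terms $\iota$ sum to at most $T/\log n$. By this fact and the martingale convergence theorem, $\hat\lambda_B$ converges to $\lambda$ in $L_1$, in probability. Since both are bounded, $(\hat\lambda_B-\lambda)^2\to0$ in the same sense. The four arguments of $\jmath$ in the last display then converge in the same sense to $\lambda f_t^\top\delta$, $c^+$, $c^-$ and $v$. Fatou's lemma along subsequences gives $P(\hat J_n>J')\to1$ for every $J'<J(\delta)$.

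In particular, $\hat J_n$ is bounded away from zero in probability, so the errors in Step 2 are $o_P(\hat J_n)$. Since $n_1/n\to1$, Theorem~\ref{thm:general}(ii) applies to the main sample.
\end{proof}

\end{document}
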